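# VARIATIONAL SETS AND OPTIMALITY CONDITIONS WITHOUT A GAP FOR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local weak efficiency in multivalued problems with constraints $G(x)\cap(b-D)\neq\emptyset$, where the ordering cone and $D$ have nonempty interiors. One first-order necessary condition implies the conditions of all orders proved by Khanh and Tuan, and a related condition of order $m$ is always sufficient. Our main result is that, for $p$ objectives, $b\in\mathbb R^q$ and a separable domain, this sufficient condition is also necessary at all solutions, except for a set of right-hand sides of zero $(q-1+p/m)$-dimensional Hausdorff measure. No convexity, continuity or constraint qualification is assumed. Thus the variational set of order $p$ characterizes local weak efficiency for almost every $b$. The order $p$ cannot be lowered, and for $q=1$ every set of zero $(p/m)$-dimensional measure lies in the exceptional set of some problem.

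**Key words.** variational sets, multivalued mappings, weak efficiency, higher-order optimality conditions, calmness, Hausdorff measure

**AMS subject classifications.** 49J53, 90C29, 90C31, 90C46

**1. Introduction.** An optimality condition usually says that an approximation of the data misses a set of improving directions. In necessary conditions these directions improve the constraints strictly, while in sufficient conditions they need only preserve them. Khanh and Tuan [11] used very large approximations, the variational sets. Their main result [11, Theorem 3.3] gives necessary conditions of every order without regularity assumptions on the data. Their sufficient conditions for constrained problems [11, Theorem 3.5] require generalized convexity. It is natural to ask whether the gap can be closed for arbitrary data, and at which order.

Later work developed a calculus of variational sets [1], higher-order radial derivatives [2], higher-order tangent sets [7, 14], and higher-order Karush-Kuhn-Tucker conditions under regularity assumptions on the constraints [12]. Exact characterizations of optimality are known through radial epiderivatives when the constraints are implicit [6], and through penalization for subanalytic scalar problems [18].

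Another approach is to discard a small set of right-hand sides. This was done for smooth programs in [17] and for semialgebraic programs in [3]. The result closest to ours is Clarke's theorem [5] that a *scalar* problem with inequality constraints is calm for almost every right-hand side, because its value function is monotone. Calmness of vector problems is studied in [9]. Clarke's argument does not treat all solutions of a vector problem at once, since each right-hand side may have a continuum of efficient values. In fact its conclusion is false for two objectives (Example 4.3).

We show that higher-order variational sets repair this failure, and that *the order needed is the number of objectives*. We use two conditions, (J) and (K$_m$), for cones with nonempty interiors.

- For every right-hand side, (J) is necessary and (K$_m$) is sufficient (Theorem 3.1). Condition (J) implies the conditions of all orders proved in [11] (Corollary 4.1). This part is elementary.
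- For a separable domain and $p<\infty$ objectives, (J), (K$_p$) and local weak efficiency are equivalent at all feasible pairs, for almost every right-hand side $b\in\mathbb R^q$. We also bound the exceptional set for each order (Theorems 3.2 and 3.3).
- The order $p$ and the bound on the exceptional set are best possible, even for a linear objective and a Lipschitz constraint (Theorem 3.6).

We know of no earlier form of Theorems 3.3 and 3.6 for $p\ge2$. The first proof adapts the counting of flat points in Sard's theorem [16]. The second uses the ordering of dyadic cubes that underlies Lebesgue's space-filling curve [15]. We do not claim the equivalence at a prescribed right-hand side, where it may fail.

Section 2 introduces the two conditions. Section 3 contains the main results and a dual form. Section 4 gives consequences, examples and comparisons. We end this section with the notation.

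Throughout, $X,Y,Z$ are real normed spaces, and $C\subsetneq Y$, $D\subsetneq Z$ are closed convex cones with nonempty interiors. The preorders defined by $C$, $D$ and $C\times D$ are all written $\le$. The *number of objectives* is
$$p=\operatorname{codim}\,(C\cap -C)\in\{1,2,\dots,\infty\},$$
so $p=\dim Y$ if $C$ is pointed. Fix $e\in\operatorname{int}C$ and $k\in\operatorname{int}D$. There is $\gamma>0$ with
$$y\le\gamma\|y\|e,\qquad z\le\gamma\|z\|k\qquad(y\in Y,\ z\in Z).\tag{1.1}$$

Let $S\subseteq X$, and let $F:S\to2^Y$ and $G:S\to2^Z$ have nonempty values. The profile mapping of $(F,G)$ is
$$H(x)=(F(x)+C)\times(G(x)+D),$$
and $H(U)=\bigcup_{x\in U}H(x)$. We shall constantly use that $h\in H(x)$ and $h\le h'$ imply $h'\in H(x)$.

Neighborhoods of points of $S$ are taken in $S$. The positive polar cone of $C$ is $C^*$, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. For $u\in-C$ we write $C(u)=\operatorname{cone}(C+u)=C+\mathbb Ru$, and similarly for $D$.

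**2. Variational sets.** We first recall the sets of [11] in sequential form.

DEFINITION 2.1 [11]. *Let $h_0\in H(x_0)$ and $w_1,\dots,w_{m-1}\in Y\times Z$. A vector $w$ belongs to $V^m(H,x_0,h_0,w_1,\dots,w_{m-1})$ if there are $x_n\to x_0$ in $S$, $t_n\to0^+$ and $w^n\to w$ such that*
$$h_0+t_nw_1+\dots+t_n^{m-1}w_{m-1}+t_n^mw^n\in H(x_n).$$
*It belongs to $W^m(H,x_0,h_0,w_1,\dots,w_{m-1})$ if there are such sequences and $\lambda_n>0$ with*
$$h_0+\lambda_n\big(w_1+\dots+t_n^{m-2}w_{m-1}+t_n^{m-1}w^n\big)\in H(x_n).$$

In [11] the base point is $(y_0,z_0)$ with $z_0\in G(x_0)$. We use instead $(y_0,b)$, where $b$ is the right-hand side of the constraint.

DEFINITION 2.2. *Let $(y_0,b)\in H(x_0)$. Condition* (J) *is*
$$V^1(H,x_0,(y_0,b))\cap-\operatorname{int}(C\times D)=\emptyset.$$
*Condition* (K$_1$) *is $(-e,0)\notin V^1(H,x_0,(y_0,b))$. For $m\ge2$, condition* (K$_m$) *is*
$$(0,0)\notin V^m\big(H,x_0,(y_0,b),(-e,0),0,\dots,0\big).$$

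The first is of Fritz John type and the others are of Kuhn-Tucker type.

PROPOSITION 2.3. *Let $(y_0,b)\in H(x_0)$.*

(i) (J) *holds if and only if $x_0$ has a neighborhood $U$ such that $(y_0-te,\,b-tk)\notin H(U)$ for all $t>0$.*

(ii) (K$_m$) *holds if and only if there are a neighborhood $U$ of $x_0$ and $\varepsilon>0$ such that*
$$(y_0-te,\ b+\varepsilon t^mk)\notin H(U)\quad\text{for all }t\in(0,\varepsilon].$$

*Proof.* (i) If there is no such $U$, then $(y_0-t_ne,b-t_nk)\in H(x_n)$ for some $x_n\to x_0$ and $t_n>0$. The inclusion survives when $t_n$ is decreased, so we may take $t_n\to0^+$. Hence $-(e,k)\in V^1$ and (J) fails.

Conversely, let $(y_0,b)+t_nw^n\in H(x_n)$ with $x_n\to x_0$ and $w^n\to w\in-\operatorname{int}(C\times D)$. For some $\eta>0$ and all large $n$ we have $w^n\le-\eta(e,k)$. So $(y_0-\eta t_ne,b-\eta t_nk)\in H(x_n)$, and no $U$ exists.

(ii) Failure of (K$_m$) means that
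$$\big(y_0-t_ne+o(t_n^m),\ b+o(t_n^m)\big)\in H(x_n)\tag{2.1}$$
for some $x_n\to x_0$ and $t_n\to0^+$. If there are no $U$ and $\varepsilon$, taking $\varepsilon=1/n$ and shrinking neighborhoods gives (2.1). Conversely, (2.1) and (1.1) give $(y_0-\frac{t_n}{2}e,\ b+\varepsilon(\frac{t_n}2)^mk)\in H(x_n)$ for any fixed $\varepsilon>0$ and all large $n$. □

Any two interior points of a cone dominate positive multiples of each other. Hence (K$_m$) does not depend on the choice of $e$, and Proposition 2.3 holds for every choice of $e$ and $k$.

LEMMA 2.4. *Let $K$ be a convex cone containing $0$, and let $a_i\in-K+\operatorname{span}\{a_l\mid l<i\}$ for $i=1,\dots,j$. If $\alpha_i^n>0$ and $\alpha_{i+1}^n/\alpha_i^n\to0$ for each $i<j$, then $\sum_i\alpha_i^na_i\in-K$ for large $n$.*

*Proof.* The case $j=1$ is clear. For $j>1$, write $a_j=-c+\sum_{i<j}\theta_ia_i$ with $c\in K$. The sum equals
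$$-\alpha_j^nc+\sum_{i<j}(\alpha_i^n+\theta_i\alpha_j^n)a_i.$$
The new coefficients are $\alpha_i^n(1+o(1))$, so induction applies. □

Given $z_0\in G(x_0)\cap(b-D)$ and directions $w_i=(u_i,v_i)$, put
$$C_i=C+\operatorname{span}\{u_1,\dots,u_i\},\qquad D_i=D+\operatorname{span}\{z_0-b,v_1,\dots,v_i\}.$$
Thus $C_0=C$ and $D_0=D(z_0-b)$. We call $w_1,\dots,w_{m-1}$ *admissible* if $w_i\in-(C_{i-1}\times D_{i-1})$ for each $i$.

PROPOSITION 2.5. *If $y_0\in F(x_0)$ and $w_1,\dots,w_{m-1}$ are admissible, then*
$$V^m(H,x_0,(y_0,z_0),w_1,\dots,w_{m-1})+C_{m-1}\times D_{m-1}\subseteq V^1(H,x_0,(y_0,b)).$$

*Proof.* Take $w\in V^m$, with sequences as in Definition 2.1, and $w'\in C_{m-1}\times D_{m-1}$. Lemma 2.4, applied to each of the two components, gives for large $n$
$$(0,z_0-b)+t_nw_1+\dots+t_n^{m-1}w_{m-1}-t_n^mw'\le0.$$
Hence $(y_0,b)+t_n^m(w^n+w')\in H(x_n)$, and $w+w'\in V^1(H,x_0,(y_0,b))$. □

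**3. Main results.** For $b\in Z$ consider the problem
$$(\mathrm P_b)\qquad\min F(x),\quad\text{s.t. }x\in S,\ G(x)\cap(b-D)\ne\emptyset.$$
A pair $(x_0,y_0)$ is *feasible* if $x_0$ satisfies the constraints and $y_0\in F(x_0)$. It is *local weakly efficient* if, in addition, $F(x)\cap(y_0-\operatorname{int}C)=\emptyset$ for all $x$ near $x_0$ that satisfy the constraints. Equivalently, for some neighborhood $U$ of $x_0$,
$$(y_0-te,\ b)\notin H(U)\quad\text{for all }t>0.\tag{3.1}$$

THEOREM 3.1. *For every $b$, every feasible pair of $(\mathrm P_b)$ and every $m\ge1$,*
$$(\mathrm K_m)\ \Rightarrow\ (\mathrm K_{m+1})\ \Rightarrow\ \text{local weak efficiency}\ \Rightarrow\ (\mathrm J).$$

*Proof.* For $0<t\le1$ and $\varepsilon>0$ we have $b-tk\le b\le b+\varepsilon t^{m+1}k\le b+\varepsilon t^mk$. Also, it suffices to check (3.1) for small $t$. Now apply Proposition 2.3. □

*Remark* 3.1. Without further assumptions, (J) cannot be improved by means of the variational sets of $H$. Indeed, suppose that (J) holds and that $y_0$ is a weakly efficient point of $F(x_0)$. Replace $G(x)$ by $G(x)+\operatorname{int}D$ for $x\ne x_0$. The closures of the values of $H$ do not change, so no variational set changes. By Proposition 2.3(i), $(x_0,y_0)$ is local weakly efficient for the new problem.

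We now measure how often the converse implications fail. Define
$$E_0=\{b\mid\text{some feasible pair of }(\mathrm P_b)\text{ satisfies (J) but is not local weakly efficient}\},$$
$$E_m=\{b\mid\text{some local weakly efficient pair of }(\mathrm P_b)\text{ violates }(\mathrm K_m)\},\qquad m\ge1.$$

THEOREM 3.2. *Let $S$ and $Y/(C\cap-C)$ be separable. Then $E_0$ is covered by countably many sets $\{b\mid\sigma(b)=0\}$, where $\sigma:Z\to\mathbb R$ is Lipschitz and $\sigma(b+sk)=\sigma(b)-s$. In particular, $E_0$ meets every line $b_0+\mathbb Rk$ in a countable set.*

*Proof.* Let $\{U_i\}$ be a countable base of $S$. Choose $\{y_j\}\subseteq Y$ with dense image in $Y/(C\cap-C)$, and put
$$\sigma_{ij}(b)=\inf\{s\mid(y_j,b+sk)\in H(U_i)\}.$$
Then $\sigma_{ij}(b+sk)=\sigma_{ij}(b)-s$. By (1.1), $\sigma_{ij}$ is Lipschitz on $Z$ if it is finite somewhere.

Let $b\in E_0$, with a corresponding pair $(x_0,y_0)$. Choose $U_i\ni x_0$ as in Proposition 2.3(i). Since (3.1) fails, $(y_0-te,b)\in H(U_i)$ for some $t>0$. The set
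$$(y_0-te+\operatorname{int}C)\cap(y_0-\operatorname{int}C)$$
is open, nonempty and invariant under translations by $C\cap-C$, so it contains some $y_j$. Then $(y_j,b)\in H(U_i)$, whereas $(y_j,b-sk)\notin H(U_i)$ for all $s>0$ by the choice of $U_i$. Thus $\sigma_{ij}(b)=0$. □

The following is our main theorem. If $\dim Z<\infty$, one may take $M=Z$.

THEOREM 3.3. *Let $S$ be separable and $p<\infty$. Let $M\subseteq Z$ be an affine subspace of finite dimension $q$ whose direction space meets $\operatorname{int}D$. Then*
$$\mathcal H^{\,q-1+p/m}(E_m\cap M)=0\qquad\text{for every }m\ge1.\tag{3.2}$$
*Consequently, for Lebesgue almost every $b\in M$ and all feasible pairs of $(\mathrm P_b)$,*
$$\text{local weak efficiency}\iff(\mathrm K_p)\iff(\mathrm J).$$

*Proof.* We may choose $k$ in the direction space of $M$. Write $M=b_0+(Z_0\oplus\mathbb Rk)$ with $\dim Z_0=q-1$, and let $\pi(b)$ be the $Z_0$-component of $b-b_0$. Let $Y_0$ be a $p$-dimensional complement of $C\cap-C$ containing $e$. Give $Y_0$ and $Z_0\oplus\mathbb Rk$ Euclidean norms $|\cdot|$ such that
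$$-|y|e\le y\le|y|e,\qquad-|z|k\le z\le|z|k.\tag{3.3}$$

*Step 1: a countable decomposition.* Let $U$ belong to a countable base of $S$, and let $R\in\mathbb N$. Denote by $E(U,R)$ the set of $b\in M$ with $|\pi(b)|\le R$ for which some $y_b\in Y_0$, $|y_b|\le R$, satisfies
$$(y_b-te,b)\notin H(U)\quad\text{for all }t>0,\tag{3.4}$$
$$\forall\varepsilon>0,\ \exists t\in(0,\varepsilon]:\quad(y_b-te,\ b+\varepsilon t^mk)\in H(U).\tag{3.5}$$
The set $H(U)$ is invariant under translations by $(C\cap-C)\times\{0\}$. Hence, by (3.1) and Proposition 2.3(ii), the sets $E(U,R)$ cover $E_m\cap M$. It suffices to prove that each is null. Fix $U$ and $R$, and define
$$\sigma(y,w)=\inf\{s\mid(y,\ b_0+w+sk)\in H(U)\},\qquad(y,w)\in Y_0\times Z_0.$$
Where $\sigma$ is finite, put $\Phi(y,w)=b_0+w+\sigma(y,w)k\in M$.

*Step 2: each exceptional point has a small ball with a large preimage.* Fix $\varepsilon\in(0,1]$. For $b\in E(U,R)$ choose $t_b$ as in (3.5), and put $r_b=\varepsilon t_b^m$ and
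$$T_b=\Big\{(y,w)\in Y_0\times Z_0\ \Big|\ \big|y-y_b+\tfrac{t_b}2e\big|\le\tfrac{t_b}4,\ |w-\pi(b)|\le r_b\Big\}.$$
Let $(y,w)\in T_b$ and $b'=b+w-\pi(b)$. By (3.3),
$$y_b-t_be\le y\le y_b-\tfrac{t_b}4e,\qquad b-r_bk\le b'\le b+r_bk.$$
So (3.4) gives $(y,b'-r_bk)\notin H(U)$, and (3.5) gives $(y,b'+2r_bk)\in H(U)$. Hence $\sigma(y,w)$ is finite, and $\Phi(y,w)$ lies on the segment joining $b'-r_bk$ and $b'+2r_bk$. With $\kappa=1+2|k|$, we obtain
$$\Phi(T_b)\subseteq B(b,\kappa r_b),\tag{3.6}$$
where the balls are closed balls of $M$.

*Step 3: counting.* We use the $5r$-covering theorem [13, Theorem 2.1]: a family of closed Euclidean balls of bounded radii has a countable disjoint subfamily whose fivefold enlargements cover its union. It gives points $b_j\in E(U,R)$ such that the balls $B(b_j,\kappa r_{b_j})$ are disjoint and the balls $B(b_j,5\kappa r_{b_j})$ cover $E(U,R)$.

By (3.6), the sets $T_{b_j}$ are disjoint. They lie in a bounded subset of $Y_0\times Z_0$ that does not depend on $\varepsilon$. The $(p+q-1)$-dimensional volume of $T_b$ is a fixed positive multiple of $t_b^pr_b^{q-1}$. Therefore $\sum_jt_{b_j}^pr_{b_j}^{q-1}\le c$, with $c$ independent of $\varepsilon$, and
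$$\sum_jr_{b_j}^{\,q-1+p/m}=\varepsilon^{p/m}\sum_jt_{b_j}^pr_{b_j}^{q-1}\le c\,\varepsilon^{p/m}.$$
Since $r_{b_j}\le\varepsilon$, letting $\varepsilon\to0^+$ proves (3.2).

For $m=p$, (3.2) says that $E_p\cap M$ is Lebesgue null. By Theorem 3.2, $E_0\cap M$ lies in countably many Lipschitz graphs over $Z_0$, so it is null as well. Theorem 3.1 gives the equivalences outside these two sets. □

To prove a converse we need two lemmas. The first packs cubes so as to respect a prescribed order.

LEMMA 3.4. *Let $\mathcal J$ be a countable linearly ordered set, and let $\ell_J$, $J\in\mathcal J$, be integer powers of $2$ with $\sum_J\ell_J^\nu\le\frac12$, where $\nu\ge1$ is an integer. Then there are closed coordinate cubes $Q_J\subseteq[0,1]^\nu$ of sides $\ell_J$ such that, whenever $J<J'$,*
$$\exists i:\quad a_i\le a'_i\quad\text{for all }a\in Q_J,\ a'\in Q_{J'}.\tag{3.7}$$

*Proof.* Order the $2^\nu$ half-size subcubes of $[0,1]^\nu$ lexicographically by their lower corners. An earlier and a later one satisfy (3.7), with $i$ the first coordinate in which the corners differ. Match them, in this order, with the $2^\nu$ equal subintervals of $[0,1]$, and repeat inside each subcube.

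In this way each $2^\nu$-adic interval of length $\ell^\nu$ corresponds to a dyadic cube of side $\ell$. If one interval lies to the left of another, their cubes satisfy (3.7): look at the first stage at which they separate.

Put $s_J=2\sum_{J'<J}\ell_{J'}^\nu$. The intervals $[s_J,s_J+2\ell_J^\nu]\subseteq[0,1]$ have disjoint interiors and are ordered as $\mathcal J$ is. Each contains a $2^\nu$-adic interval of length $\ell_J^\nu$. Let $Q_J$ be the corresponding cube. □

Write $\mathbf 1=(1,\dots,1)\in\mathbb R^\nu$.

LEMMA 3.5. *Let $\nu\ge1$ be an integer, $\mu>0$ a real number, and $B\subseteq\mathbb R$ a nonempty set with $\mathcal H^{\nu/\mu}(B)=0$. Then there is a Lipschitz function $\beta:\mathbb R^\nu\to\mathbb R$, nondecreasing in each variable, with the following property. For every $s_0\in B$ there are $x_0\in\mathbb R^\nu$ and $t_n\to0^+$ such that*
$$\beta(x_0)\le s_0<\beta(x_0+t\mathbf 1)\quad(t>0),\qquad\beta(x_0+t_n\mathbf 1)\le s_0+(2t_n/n)^\mu.\tag{3.8}$$

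*Proof.* We build a tree of intervals $J$ with associated cubes $Q_J=c_J+[0,\ell_J]^\nu$. The root, of generation $0$, is $\mathbb R$ with the cube $[0,1]^\nu$.

Let $I$ be a node of generation $n-1$. Since $\mathcal H^{\nu/\mu}(B\cap I)=0$, we can cover $B\cap I$ by disjoint dyadic intervals $J\subsetneq I$, closed on the left and open on the right, each meeting $B$, with
$$\sum_J|J|^{\nu/\mu}\le\tfrac12\big(\ell_I/(4n)\big)^\nu.$$
These are the children of $I$, ordered from left to right. Let $\ell_J$ be the power of $2$ with $n|J|^{1/\mu}\le\ell_J<2n|J|^{1/\mu}$. Then $\sum_J\ell_J^\nu\le\frac12(\ell_I/2)^\nu$. By Lemma 3.4, after rescaling, we can place cubes $Q_J$ satisfying (3.7) inside $c_I+[0,\ell_I/2]^\nu$.

Each $s\in B$ lies in one node of each generation. The corresponding cubes decrease to a point $a(s)$. Let $\Gamma$ consist of

- the pairs $(s,a(s))$ with $s\in B$;
- the pairs $(\sup J,\ c_J+\ell_J\mathbf 1)$, where $J$ is a node other than the root.

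A pair $(s,a)$ of the first kind comes with an infinite branch of the tree. A pair of the second kind comes with the finite branch ending at $J$. In both cases $a$ lies in all cubes of the branch, and $s$ lies in the closures of all its intervals. Define
$$\beta(x)=\inf_{(s,a)\in\Gamma}\max\{s,\ x_1-a_1,\dots,x_\nu-a_\nu\}.$$
Since $a\in[0,1]^\nu$, this function is finite. It is Lipschitz and nondecreasing in each variable.

Let $s_0\in B$ have the branch $(J_n)$, and put $x_0=a(s_0)+s_0\mathbf 1$ and $t_n=\ell_{J_n}/2$. The pair $(s_0,a(s_0))$ gives $\beta(x_0)\le s_0$. Moreover $a(s_0)+t_n\mathbf 1\le c_{J_n}+\ell_{J_n}\mathbf 1$ coordinatewise, so the pair attached to $J_n$ gives
$$\beta(x_0+t_n\mathbf 1)\le\sup J_n\le s_0+|J_n|\le s_0+(2t_n/n)^\mu.$$

It remains to prove the strict inequality. Fix $t>0$ and choose $n$ with $\ell_{J_n}\le t/2$. Consider $(s,a)\in\Gamma$ with $s<\sup J_n$. Its branch cannot end at some $J_j$ with $j<n$. Nor can it pass through a right sibling of some $J_j$ with $j\le n$. Either would force $s\ge\sup J_n$.

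So the branch passes through $J_n$ or through a left sibling of some $J_j$. In the first case $a\in Q_{J_n}$, and in the second (3.7) applies. In both cases $a_i\le a(s_0)_i+t/2$ for some $i$. Taking into account also the pairs with $s\ge\sup J_n$, we get
$$\beta(x_0+t\mathbf 1)\ge\min\{\sup J_n,\ s_0+t/2\}>s_0.\qquad\square$$

Put $\psi(b)=\max\{s\mid sk\le b\}$. This function is finite and Lipschitz, and $\psi(b+sk)=\psi(b)+s$.

THEOREM 3.6. *Let $\nu\le p$ and $m$ be positive integers, and let $B\subseteq\mathbb R$ satisfy $\mathcal H^{\nu/m}(B)=0$. Then there are a linear map $f:\mathbb R^\nu\to Y$ and a Lipschitz map $g:\mathbb R^\nu\to Z$ such that, for $S=\mathbb R^\nu$, $F=\{f\}$ and $G=\{g\}$,*
$$\{b\in Z\mid\psi(b)\in B\}\subseteq E_m.$$
*In particular, for any given cones $C$ and $D$:*

(i) *if $p<\infty$, a subset of a line $b_0+\mathbb Rk$ is contained in $E_m$ for some problem with separable $S$ if and only if it is $\mathcal H^{p/m}$-null;*

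(ii) *if $m<p\le\infty$, there is a problem with $E_m=Z$;*

(iii) *if $m\ge p$, the exponent in* (3.2) *cannot be decreased.*

*Proof.* We may assume $B\neq\emptyset$. The common kernel of the functionals in $C^*$ is $C\cap-C$. Hence there are linearly independent $c_1^*,\dots,c_\nu^*\in C^*$, which we normalize by $\langle c_i^*,e\rangle=1$. The map $\Lambda=(c_1^*,\dots,c_\nu^*):Y\to\mathbb R^\nu$ is onto, so it has a linear right inverse $L$ with $L\mathbf 1=e$. Take $\beta$ from Lemma 3.5 with $\mu=m$, and set
$$f=-L,\qquad g=\beta(\cdot)\,k.$$

Let $\psi(b)=s_0\in B$, and take $x_0,t_n$ from (3.8). A point $x$ satisfies the constraint of $(\mathrm P_b)$ exactly when $\beta(x)\le s_0$, so $x_0$ does. If $f(x)\in f(x_0)-\operatorname{int}C$, applying $\Lambda$ shows that $x_i>(x_0)_i$ for all $i$. Then $\beta(x)>s_0$ by (3.8) and monotonicity. Thus $(x_0,f(x_0))$ is weakly efficient. On the other hand,
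$$f(x_0+t_n\mathbf 1)=f(x_0)-t_ne,\qquad g(x_0+t_n\mathbf 1)\le b+(2t_n/n)^mk.\tag{3.9}$$
This gives (2.1), so (K$_m$) fails and $b\in E_m$.

Assertion (i) follows with $\nu=p$, together with Theorem 3.3. For (ii) take $\nu=m+1$ and $B=\mathbb R$.

For (iii), choose $k$ in the direction space of $M$ and $\nu=p$. Let $B$ be a countable union of Cantor sets whose dimensions increase strictly to $p/m$. Then $\mathcal H^{p/m}(B)=0$ and $\dim B=p/m$. The set $M\cap\psi^{-1}(B)$ is a bi-Lipschitz image of $\mathbb R^{q-1}\times B$, which has Hausdorff dimension $q-1+p/m$. □

The multipliers in [11, Theorem 3.8] depend on the order and on the point of the variational set. We finish with a dual form in which one multiplier serves them all. The argument is Clarke's [5], localized by a countable base. It uses the fact that a real function on a Euclidean space which is monotone in each variable is Fréchet differentiable almost everywhere [4].

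THEOREM 3.7. *Let $S$ be separable and $Y,Z$ finite dimensional. There is a Lebesgue null set $N\subseteq Y\times Z$, invariant under translations by $\mathbb R(e,0)$, with the following property. A feasible pair $(x_0,y_0)$ of $(\mathrm P_b)$ with $(y_0,b)\notin N$ is local weakly efficient if and only if there is $(c^*,d^*)\in C^*\times D^*$, $c^*\ne0$, such that*
$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge0\quad\text{for all }(y,z)\in V^1(H,x_0,(y_0,b)).\tag{3.10}$$
*In this case, for every $z_0\in G(x_0)\cap(b-D)$, we have $\langle d^*,z_0-b\rangle=0$, and the same inequality holds on $V^m(H,x_0,(y_0,z_0),w_1,\dots,w_{m-1})$ for all $m$ and all admissible directions.*

*Proof.* For $U$ in a countable base of $S$, put
$$\omega_U(y,b)=\inf\{s\mid(y+se,b)\in H(U)\}\in[-\infty,\infty].$$
This function is nonincreasing for $\le$, and $\omega_U(y+se,b)=\omega_U(y,b)-s$. The cone $C\times D$ contains a basis of $Y\times Z$, so $\arctan\omega_U$ is differentiable almost everywhere by [4]. Let $N$ be the set of points at which some $\omega_U$ is finite but not differentiable. It is null and has the stated invariance.

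If (3.1) holds for a basic $U$, then $\omega_U(y_0,b)=0$. Let $(c^*,d^*)=-\nabla\omega_U(y_0,b)$. Monotonicity gives $(c^*,d^*)\in C^*\times D^*$, and the translation rule gives $\langle c^*,e\rangle=1$. Since $\omega_U\le0$ on $H(U)$, (3.10) follows. Conversely, (3.10) with $c^*\ne0$ implies (K$_1$), and Theorem 3.1 applies.

The last assertion follows from Proposition 2.5. For $m=1$ that proposition also shows that $\pm(0,z_0-b)\in V^1(H,x_0,(y_0,b))$, which gives $\langle d^*,z_0-b\rangle=0$. □

For $Y=\mathbb R$, Theorem 3.7 covers all local solutions for almost every $b$. For $p\ge2$ it need not, by Theorem 3.6(ii).

**4. Corollaries.** We first derive and sharpen the necessary conditions of [11]. For the problem $(\mathrm P_b)$, the cone $D(z_0)$ of that paper becomes $D_0=D(z_0-b)$.

COROLLARY 4.1. *Let $(x_0,y_0)$ be a local weakly efficient pair of $(\mathrm P_b)$, and let $z_0\in G(x_0)\cap(b-D)$.*

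(i) *For all $m$ and all admissible $w_1,\dots,w_{m-1}$,*
$$V^m(H,x_0,(y_0,z_0),w_1,\dots,w_{m-1})\cap-\operatorname{int}(C_{m-1}\times D_{m-1})=\emptyset.$$
*The same holds for $W^m$ if $z_0-b$ is omitted from the definition of the cones $D_i$.*

(ii) *Assume that $p<\infty$ and $b\notin E_p$. Let $j\ge1$, and suppose that*
$$u_i\in-C_{i-1}\ \ (i<j),\qquad u_j\in-\operatorname{int}C_{j-1},\qquad v_i\in-D_{i-1}\ \ (i\le jp).$$
*Then, for any choice of the remaining $u_i$,*
$$w_{jp}\notin V^{jp}(H,x_0,(y_0,z_0),w_1,\dots,w_{jp-1}).$$

*Proof.* (i) If $w$ is in the intersection, then $-w-\eta(e,k)\in C_{m-1}\times D_{m-1}$ for some $\eta>0$. Proposition 2.5 gives $-\eta(e,k)\in V^1(H,x_0,(y_0,b))$, contrary to (J).

For $W^m$, Lemma 2.4 shows that, for large $n$,
$$w_1+\dots+t_n^{m-2}w_{m-1}+t_n^{m-1}w^n\le-\tfrac\eta2t_n^{m-1}(e,k).$$
As $z_0\le b$, this contradicts Proposition 2.3(i).

(ii) Choose $\eta>0$ with $u_j+2\eta e\in-C_{j-1}$. If the conclusion fails, Definition 2.1, Lemma 2.4 and (1.1) give
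$$\big(y_0-\eta t_n^je,\ b+o(t_n^{jp})k\big)\in H(x_n)$$
for large $n$. With $t=\eta t_n^j$, this contradicts Proposition 2.3(ii) for $m=p$. □

Part (i) contains Theorems 3.3 and 3.4 of [11], read as in Remark 4.1 below, and it uses only (J). Part (ii) removes the interior from the constraint cone. For $p=1$ and almost every $b$, it says that the conditions which are sufficient under convexity in [11, Theorem 3.5], read in the same way, are necessary without convexity. By [11, Proposition 4.6], the assertions about $V^m$ pass to the contingent and adjacent derivatives of $H$.

*Remark* 4.1. In [11, Theorem 3.3] the intermediate directions are taken in the boundaries of $-(C\times D(z_0))$ and $-(C(u_1)\times D(z_0))$. The proof there uses that they belong to these cones, which need not be closed. We read the theorem with this proviso, and the directions are then admissible.

The proviso is needed because of the envelope-like effect of Kawasaki [10]. Take $S=Y=\mathbb R$, $C=\mathbb R_+$, $b=0$ and
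$$D=\{z\in\mathbb R^3\mid z_1,z_3\ge0,\ z_1z_3\ge z_2^2\},\qquad F(x)=\{-x^2\},\qquad G(x)=\{-(1,x,x^2/2)\}.$$
Only $x_0=0$ satisfies the constraint. Here $z_0=-(1,0,0)$ and $D(z_0)=\{z_3>0\}\cup\mathbb R(1,0,0)$. The direction $w_1=(0,-(0,1,0))$ lies in $V^1\cap-\operatorname{bd}(C\times D(z_0))$. Yet $(-1,-(0,0,\frac12))$ lies in $V^2(H,0,(0,z_0),w_1)\cap-\operatorname{int}(C\times D(z_0))$.

The conditions of [11], even taken together, can have a gap on an open set of right-hand sides.

EXAMPLE 4.2. Let $S=Y=Z=\mathbb R$ and $C=D=\mathbb R_+$. Put $G(x)=\{x^2\}$, $F(0)=\{0\}$, and $F(x)=\{-\exp(-1/x^2)\}$ for $x\ne0$. Let $b>0$ and $x_0=y_0=z_0=0$.

If $(y_n,z_n)\in H(x_n)$ and $z_n=O(t_n)$, then $y_n\ge-\exp(-c/t_n)$ for some $c>0$. So in any expansion defining $V^m$ at $(0,0)$, the first nonzero $u_i$ is positive. Likewise, since $z_n\ge0$, the first nonzero $v_i$ in an expansion defining $W^m$ is positive. Hence the conditions of all orders in [11, Theorems 3.3 and 3.4] hold.

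On the other hand, $H(x)$ is a neighborhood of $(0,b)$ for small $x\ne0$. So $V^1(H,0,(0,b))=\mathbb R^2$, and (J) rejects the pair for every $b>0$.

The order $p$ is needed even for data of class $C^{p-1}$. The next example adapts the Cantor set construction of Grinberg [8] for Sard's theorem.

EXAMPLE 4.3. Let $p\ge2$ and $2^{-p/(p-1)}<\rho<\frac12$. On the Cantor set
$$K=\Big\{(1-\rho)\sum_{j\ge1}\epsilon_j\rho^{j-1}\ \Big|\ \epsilon_j\in\{0,1\}\Big\}$$
define $h=\sum_j\epsilon_j2^{-pj}$. On each gap, interpolate by a rescaled copy of one strictly increasing smooth function that is flat at both endpoints. Extend $h$ to $\mathbb R$ so that it is strictly increasing, and smooth and flat on the outer sides of $0$ and $1$.

On a gap of generation $j$, the $l$th derivative of $h$ is $O((2^p\rho^l)^{-j})$. This tends to zero for $l\le p-1$, and the increments over the gaps account for the whole increase of $h$ on $[0,1]$. Hence $h\in C^{p-1}$, and its derivatives of orders $1,\dots,p-1$ vanish on $K$.

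Take $S=Y=\mathbb R^p$, $C=\mathbb R^p_+$, $D=\mathbb R_+$ and
$$f(x)=-x,\qquad g(x)=\sum_{i=1}^p2^{i-1}h(x_i).$$
Expansions in base $2^p$ show that $g(K^p)=[0,1]$. Each $x_0\in K^p$ is efficient for $b=g(x_0)$, and $g(x_0+t\mathbf 1)=b+o(t^{p-1})$. Thus $[0,1]\subseteq E_{p-1}$, whereas $E_p$ is null by Theorem 3.3.

We also obtain a vector version of Clarke's theorem in terms of penalties, with the best exponent.

COROLLARY 4.4. *Let $S$ be separable, $p<\infty$ and $\dim Z<\infty$. Suppose that each point of $S$ has a neighborhood $U$ with $F(U)\subseteq\bar y+C$ for some $\bar y\in Y$. Then, for almost every $b$, every local weakly efficient pair of $(\mathrm P_b)$ is local weakly efficient, for some $\lambda>0$, for the problem*
$$\min\ F(x)+\lambda\operatorname{dist}(b,G(x)+D)^{1/p}\,e,\quad\text{s.t. }x\in S.$$
*For each exponent larger than $1/p$, there are a linear objective and a Lipschitz constraint for which this fails at every $b$.*

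*Proof.* Let $b\notin E_p$, and let $(x_0,y_0)$ be local weakly efficient. Take $U,\varepsilon$ from Proposition 2.3(ii) with $m=p$. After shrinking $U$, we have $F(U)\subseteq y_0-\tau e+C$ for some $\tau\ge\varepsilon$. Choose $\lambda$ with $\gamma\lambda^{-p}\le\varepsilon(\varepsilon/\tau)^p$.

Suppose that $x\in U$, $y\in F(x)$ and $y+\lambda\delta^{1/p}e\in y_0-\operatorname{int}C$, where $\delta=\operatorname{dist}(b,G(x)+D)$. Then $y\le y_0-te$ for some $t>\lambda\delta^{1/p}$, and necessarily $t\le\tau$. By (1.1), $b+\gamma(t/\lambda)^pk\in G(x)+D$. For $t'=\varepsilon t/\tau\le\min\{t,\varepsilon\}$ we get
$$(y_0-t'e,\ b+\varepsilon(t')^pk)\in H(U),$$
a contradiction.

For an exponent $1/\mu>1/p$, repeat the construction of Theorem 3.6 with $\nu=p$, $B=\mathbb R$ and this $\mu$, as Lemma 3.5 allows. By (3.9), with $\mu$ in place of $m$, the objective decreases by $t_ne$ at $x_0+t_n\mathbf 1$. The penalty there is $o(t_n)$ for every fixed $\lambda$. □

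*Remark* 4.2. The remaining hypotheses of Theorem 3.3 cannot simply be dropped. In (a) and (b), $Y=Z=\mathbb R$ and $C=\mathbb R_+$.

(a) *Separability.* Let $(\xi_s)_{s\in\mathbb R}$ be an orthonormal family in a Hilbert space, and let $D=\mathbb R_+$ and $S=\{(1+\tau)\xi_s\mid s\in\mathbb R,\ 0\le\tau\le1\}$. At $(1+\tau)\xi_s$ put $F=\{-\tau\}$ and $G=\{s+\exp(-1/\tau)\}$, with $\exp(-1/0)=0$. For every $b$, the pair $(\xi_b,0)$ is local weakly efficient and violates every (K$_m$).

(b) *The interior of $D$.* Let $S=\mathbb R$, $D=\{0\}$ and $G(x)=\{x\}$. Let $F=\{-1\}$ on the rationals and $F=\{0\}$ elsewhere. Every irrational $b$ belongs to every $E_m$. So equality constraints require assumptions on the data.

(c) *Measure.* There are residual subsets of $\mathbb R$ of Hausdorff dimension zero. By Theorem 3.6, $E_m$ can therefore be residual, and "almost every" cannot be replaced by genericity in the sense of Baire.
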